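# The Price of Not Knowing the Best Data Mixture: A Square-Root Law without Structural Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The best mixture of $K$ pre-training domains depends on the learner and on the budget $N$. Existing methods predict it through rank invariance, scaling laws or local optimization. This paper determines how much data is needed to match it when nothing of this kind is assumed. The learning algorithm and the domains are arbitrary, and only lower bounds on the domain entropies are known. The obvious method draws $KN$ samples. We prove that $\Theta(\sqrt K\,N)$ samples are necessary and sufficient to come within a factor of two of the best mixture's average excess log loss, with any additive error between $e^{-\sqrt K}$ and $1/\sqrt K$. For general validation criteria, $\sqrt K$ is replaced by an h-index of the criterion plus a logarithm. The optimal procedure performs Bayesian inference over training runs simulated on its own synthetic data. The cost returns to $\Omega(KN)$ for procedures that output a mixture, sample non-adaptively, lack the entropy bounds, or (if one-way functions exist) run in polynomial time. For Bayesian learners, a simple one-pass rule attains the same rate without simulation.

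## 1. Introduction

A language model's quality depends on the proportions in which its training domains are mixed. One family of methods fits a function from mixtures to losses on small runs and transfers its minimizer to the target scale (Liu et al., 2024; Kang et al., 2024). Yuan et al. (2026) give evidence that the assumptions behind this transfer, rank invariance and power-law scaling, can fail over a tenfold increase in data.

A second family adjusts the mixture during training. DoReMi (Xie et al., 2023) upweights domains with large excess loss. ByDoRe (Yuan et al., 2026) infers a posterior over mixtures and feeds per-domain losses back into the sampler. Its aim is to reach the performance of the optimal mixture with little data and no structural assumption. Its guarantees, however, concern stationarity of a one-step objective, and do not compare the trained model with the best mixture.

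We study that aim directly: *how many samples are needed to match what an arbitrary learner achieves with $N$ samples from its best mixture?* Drawing $N$ samples from every domain allows every mixture to be tried. One might expect this factor $K$ to be unavoidable, because a domain may reveal its value only after almost $N$ of its samples have been seen. The correct factor for the average loss is $\sqrt K$ (Table 1).

**Table 1.** Worst-case samples needed to reach average excess loss $2\,\mathrm{OPT}+1/(10K)$, for large $K$ and $N$.

| Procedure | Learner | Samples |
|---|---|---|
| Search for a mixture, then train on it | arbitrary | $\Omega(KN)$ |
| Fix the sample in advance, reweight its losses | arbitrary | $\Omega(KN)$ |
| Adaptive, without reference losses | arbitrary | $\Omega(KN)$ |
| Polynomial time, if one-way functions exist | polynomial time | $\Omega(KN)$ |
| **Unrestricted (attained by Algorithm 2)** | **arbitrary** | $\Theta(\sqrt K N)$ |
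| **One pass (Algorithm 3)** | **Bayesian** | $O(\sqrt K N)$ |

The paper makes three contributions.

(1) We prove an oracle inequality for every learner and every collection of domains. With $O(rN)$ samples, the regret against any mixture is essentially that mixture's $(r+1)$-th largest domain excess loss divided by $r$.

(2) We determine the minimax sample cost for every criterion that is a maximum of weighted averages. The bounds match up to constants whenever the additive error is at least inverse polynomial in $K$.

(3) We show that each ingredient of the procedure is necessary, and we identify a property of Bayesian learners under which simulation can be dropped.

## 2. Methods

### 2.1. Preliminaries

**Problem Setup.** There are $K\ge2$ unknown distributions $P_1,\dots,P_K$ on a finite set $\mathcal X$ of sequences. Fix $B\ge1$. A *model* is a tuple $p=(p_1,\dots,p_K)$ of distributions with $p_k(x)\ge e^{-B}$ for all $k,x$. An ordinary language model has equal components. The normalized loss is $\ell(p_k,x)=-B^{-1}\log p_k(x)\in[0,1]$.

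We are given reference losses, or *floors*, $\ell^0_k\in[0,H(P_k)/B]$. Zero is always allowed, and tighter floors give stronger guarantees. The excess loss $s_k(p)=\mathbb E_{x\sim P_k}\ell(p_k,x)-\ell_k^0$ is convex in $p$ and satisfies

$$B^{-1}\mathrm{KL}(P_k\|p_k)\le s_k(p)\le1. \tag{1}$$

We write $s_{[j]}$ for the $j$-th largest coordinate of $s$, with $s_{[j]}=0$ for $j>K$.

**Validation Criterion.** For a nonempty closed convex set $Q\subseteq\Delta^{K-1}$, let

$$V(p)=\max_{q\in Q}\langle q,s(p)\rangle .$$

A singleton $Q$ gives the loss on a validation mixture. The whole simplex gives the worst-domain objective of DoReMi. Put $\mu(S)=\max_{q\in Q}\sum_{k\in S}q_k$. For $\delta\in(0,1]$, the *h-index* of the criterion is

$$h=h_Q(\delta)=\max\{|S|:\ S\subseteq[K],\ |S|\,\mu(S)\le1/\delta\}\ \ge1 .$$

**Benchmark.** A *learner* $\mathcal A$ is any randomized map from datasets $((k_1,x_1),\dots,(k_N,x_N))$ to models. Let $p^w$ be its output on independent examples with $k_n\sim w$ and $x_n\sim P_{k_n}$. Define $\mathrm{OPT}=\inf_w\mathbb E V(p^w)$.

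A *procedure* knows $\mathcal A$, $N$, $Q$ and the floors. It draws samples from domains of its choice and outputs a model $\hat p$. Every real sample is counted, including those used for evaluation. Let $\mathcal N(N)$ be the least budget such that, for every $\mathcal X$, $B$ and $\mathcal A$, some procedure guarantees

$$\mathbb E V(\hat p)\le(1+\delta)\,\mathrm{OPT}+\varepsilon \tag{2}$$

for all domains and all valid floors.

### 2.2. A Self-Improving Bayesian Framework

Suppose the current model has excess loss at most $\tau$ on every domain. By (1), the law of a real training set is then within $NB\tau$ nats of the law of a synthetic one generated by this model. Running $\mathcal A$ on synthetic data with a random mixture therefore defines a prior that is about $NB\tau$ nats from the benchmark, however unstable $\mathcal A$ is. Bayesian updating on $T$ real samples then matches the benchmark up to about $N\tau/T$.

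So $O(N)$ real samples halve $\tau$, and the improved model gives an improved prior. Progress stalls only on domains where the benchmark itself is poor. Loss feedback finds these domains, and we replace their synthetic data with stored real data. A benchmark with small validation loss has few such domains, which is how the h-index enters.

### 2.3. Formulation of the Prior

The procedure maintains models $g^0,\dots,g^j$ and a set $S$ of *stored* domains. For each $k\in S$ it holds real samples $X_{k,1},\dots,X_{k,N}$. A draw from the prior has three steps.

**(i) Mixture sampling.** Draw $w\sim\mathrm{Dir}(1,\dots,1)$ and then $k_1,\dots,k_N$ independently from $w$. Draw $i$ uniformly from $\{0,\dots,j\}$.

**(ii) Dataset simulation.** Set $x_n=X_{k_n,n}$ if $k_n\in S$. Otherwise draw $x_n\sim g^i_{k_n}$.

**(iii) Training.** Run $\mathcal A$ on this dataset to obtain $p$. The law of $p$ is the *plain prior*. For the *masked prior*, also draw a uniform subset of $[K]$ and replace $p_k$ by $g^i_k$ on that subset.

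### 2.4. Learning Algorithm

The inputs are an integer $r\ge1$ and an accuracy $\alpha\in(0,1]$. Set

$$\lambda=\log\frac{(12r+1)(K+4)}{\alpha},\qquad G=\Big\lceil\frac{25\lambda}{\alpha^2}\Big\rceil,\qquad \eta=\sqrt{\frac{\log K}{G}},\qquad \Gamma=5\lambda+K\log(2N+2).$$

Let $T_1$ and $T_2$ be the least multiples of $G$ that are at least $\max\{8N,\Gamma/\alpha\}$ and $\max\{4rN,\Gamma/\alpha\}$, respectively.

**Algorithm 1: Reweight$(\pi,U,T)$.** The inputs are a prior $\pi_1=\pi$ on models, a closed convex set $U$ of mixtures, and a budget $T$. For blocks $\beta=1,\dots,G$:

1. Let $w_\beta$ maximize $\eta\langle w,\sum_{\beta'<\beta}\hat s_{\beta'}\rangle+H(w)$ over $w\in U$.
2. At each of the $T/G$ steps $t$ of the block, form $p_t=\int p\,d\pi_t$. Draw $k_t\sim w_\beta$ and a fresh $x_t\sim P_{k_t}$. Update $\pi_{t+1}(dp)\propto p_{k_t}(x_t)\,\pi_t(dp)$.
3. For each $k$, draw a fresh $x'_k\sim P_k$. Let $\hat s_{\beta,k}$ be the block average of $\ell(p_{t,k},x_k')-\ell_k^0$.

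Return the average $\bar p$ of the $p_t$ and the average $\bar w$ of the $w_\beta$.

**Algorithm 2: Self-improving reweighting.**

1. Let $g^0$ be uniform on $\mathcal X$ in every component, and let $S=\emptyset$.
2. For $j=1,\dots,12r$, as long as $S\ne[K]$:
   - Run Reweight with the masked prior, the mixtures supported outside $S$, and budget $T_1$. Call the output $(g^j,\bar w_j)$.
   - Draw $k\sim\bar w_j$, store $N$ fresh samples from $P_k$, and add $k$ to $S$.
3. Run Reweight with the plain prior, $Q$ and $T_2$. Output its model $\hat p$.

The output is a convex combination of outputs of $\mathcal A$. If $\mathcal A$ produces ordinary language models, so does Algorithm 2.

### 2.5. Theoretical Guarantees

**Theorem 2.1 (Oracle Inequality).** *Algorithm 2 draws at most $112\,rN+O\big(rK\alpha^{-2}\log(rKN/\alpha)\big)$ samples. For every learner, all domains and every mixture $w$,*

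$$\mathbb E V(\hat p)\ \le\ \mathbb E V(p^w)+\frac{\mathbb E\, s_{[r+1]}(p^w)+2^{-r}}{r}+5\alpha .$$

No parameter count or capacity measure appears, and the leading sample term does not depend on $K$.

**Theorem 2.2 (Minimax Sample Cost).** *There are universal constants $c,C>0$ with the following property. For all $K$, $Q$, $\delta\in(0,1]$ and $\varepsilon\in(0,1/13]$, and all sufficiently large $N$,*

$$c\Big(\min\{h,\tfrac1\varepsilon\}+\log\min\{K,\tfrac1\varepsilon\}\Big)\ \le\ \frac{\mathcal N(N)}{N}\ \le\ C\Big(\min\{h,\tfrac1\varepsilon\}+\log\tfrac1\varepsilon\Big).$$

*The upper bound holds as soon as $N\ge K\varepsilon^{-2}\log(KN/\varepsilon)$. Moreover, $\mathcal N(N)\le(K+o(1))N$.*

Algorithm 2 is not computationally efficient, and Theorem 3.1 shows that this is unavoidable for arbitrary learners. For Bayesian learners, simulation is unnecessary.

Let $s(\mathbf n)\in[0,1]^K$ be the vector of expected excess losses after training on $n_k$ samples from each domain $k$. Write $V(\mathbf n)=\max_{q\in Q}\langle q,s(\mathbf n)\rangle$. Call this loss surface *reciprocal* if it is nonincreasing in $\mathbf n$ and $s_k(\mathbf n)=F(\mathbf n+e_k)-F(\mathbf n)$ for some function $F$. In that case a sample from domain $j$ helps domain $k$ exactly as much as a sample from $k$ helps $j$.

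Every well-specified Bayesian learner has a reciprocal surface. Let $\theta$ be drawn from any prior, let $D_{\mathbf n}$ be the training data, and let $X_k$ be a fresh sample from domain $k$. The posterior predictive has expected excess loss

$$B\,s_k(\mathbf n)=H(X_k\mid D_{\mathbf n})-H(X_k\mid\theta)=I(\theta;X_k\mid D_{\mathbf n}).$$

This is nonincreasing in $\mathbf n$, and the chain rule gives $F(\mathbf n)=I(\theta;D_{\mathbf n})/B$.

**Algorithm 3: Capped greedy sampling.** This rule reads $s$ only at its current counts.

1. For $2rN$ steps, train on a domain with the largest $s_k(\mathbf n)$ among those with $n_k<N$. End this phase early if there is none.
2. For $rN$ steps, train on a domain drawn from a maximizer $q\in Q$ of $\langle q,s(\mathbf n)\rangle$.

When $Q$ is a singleton, the second phase just trains on the validation mixture.

**Theorem 2.3 (One-Pass Guarantee).** *On any reciprocal surface and from any initial counts, Algorithm 3 uses at most $3rN$ samples. For every $\mathbf n^*$ with $\sum_kn_k^*\le N$, its final counts satisfy*

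$$\mathbb E V(\mathbf n)\le V(\mathbf n^*)+\frac{s_{[r+1]}(\mathbf n^*)+e^{-r}}{r}.$$

*If it is run consecutively for $N=1,2,4,\dots$, the resulting single run satisfies this bound for every $N$ within $12rN$ samples.*

## 3. Consequences

### 3.1. Case 1: General-Purpose Modeling

For the average loss, $s_{[r+1]}\le KV/r$. Theorem 2.1 becomes

$$\mathbb E V(\hat p)\le\Big(1+\frac K{r^2}\Big)\mathrm{OPT}+2^{-r}+5\alpha .$$

Here $h=\min\{K,\lfloor\sqrt{K/\delta}\rfloor\}$. For $\delta=1$, large $K$ and $e^{-\sqrt K}\le\varepsilon\le K^{-1/2}$, Theorem 2.2 gives $\mathcal N(N)=\Theta(\sqrt K\,N)$.

### 3.2. Case 2: Specialized and Worst-Domain Targets

If the validation distribution is a single domain, then $h\ge K-1$, and the cost is $\Theta(\min\{K,1/\varepsilon\}N)$. For the worst-domain criterion, $h=\min\{K,\lfloor1/\delta\rfloor\}$. At $\delta=1$ and $\varepsilon=1/(10K)$ its cost is only $\Theta(N\log K)$.

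Thus narrow targets are the expensive ones. The benchmark may be poor on any domain that the criterion ignores, and any such domain may conceal the useful data.

### 3.3. Mechanisms and Ablation Analysis

**Theorem 3.1 (Necessity of Each Ingredient).** *Take the average criterion, $\delta=1$ and $\varepsilon=1/(10K)$, with $K$ and then $N$ sufficiently large. To guarantee (2), a procedure needs $\Omega(KN)$ samples under any one of the following restrictions.*

1. *It fixes the number of samples from each domain before seeing any data.*
2. *It is not told the floors, which equal the normalized entropies.*
3. *It outputs a mixture $\hat w$ and is scored by $\hat p=p^{\hat w}$, trained on fresh data.*
4. *It runs in time polynomial in $N$ and outputs a circuit for next-bit probabilities. This part assumes that one-way functions exist, and holds even for a polynomial-time learner.*

Part 1 is a worst-case counterpart of the finding of Yuan et al. (2026) that changing the sampler works better than reweighting losses. Part 3 shows that identifying a good mixture can cost $\sqrt K$ times more than matching its performance. Any guarantee of cheap identification must therefore assume something about the learner or the data.

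## 4. Related Work

Recent theory explains mixing laws in specific models (Dai and Zheng, 2026; Wu et al., 2026) and analyzes truncated hypergradients (Das et al., 2026). Mansour et al. (2021) select source mixtures using limited target data, with bounds that depend on a hypothesis class. We know of no earlier bound below $KN$ for competing with the best mixture of an arbitrary learner at the accuracy in Table 1.

The closest line of work is multi-distribution learning (Blum et al., 2017; Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). It competes with the best member of a class of dimension $d$ using $\tilde O((d+K)/\varepsilon^2)$ samples. Our benchmark is the actual finite-sample performance of a learner that may work well on only one unknown mixture. Algorithm 1 uses the game dynamics of that literature. Qiao (2018) proves that the overhead of robust collaborative learning is of the order of the number of adversarial sources plus a logarithm. Our decoy domains play a role similar to those sources, although they are honest and the criterion determines their number.

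Averaging posterior predictives is the progressive mixture rule (Yang and Barron, 1999; Catoni, 2004). Priors obtained by training on synthetic data appear in Agarwal et al. (2021), and related ones in O'Hagan and Ročková (2025). Hopkins et al. (2022) run a learner on all labelings of a sample. The new step here is to iterate such a prior so that its error contracts, storing real data only where the contraction fails.

The lower bounds use Shamir's (1979) secret sharing. Theorem 2.3 builds on the submodularity of information (Krause and Guestrin, 2005) and the greedy analysis of Nemhauser et al. (1978).

## 5. Conclusion

Without rank invariance or scaling laws, the data cost of not knowing the best mixture is governed by the h-index of the validation criterion. For the average loss it is a factor $\sqrt K$.

Three limitations remain. The constant 112 is not optimized, so Theorem 2.1 improves on $KN$ only for large $K$. The logarithmic terms in Theorem 2.2 differ when $1/\varepsilon$ is superpolynomial in $K$. Finally, Theorem 2.3 assumes exact expected losses, and we have not tested how nearly reciprocal the surfaces of neural networks are.

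## Impact Statement

The results are mathematical and involve no new datasets or trained systems.

## Overview of Appendices

- **Appendix A** proves Theorem 2.1 and the upper bounds of Theorem 2.2.
- **Appendix B** proves the lower bound of Theorem 2.2.
- **Appendix C** proves Theorem 2.3.
- **Appendix D** proves Theorem 3.1.

## A. Detailed Proof of the Upper Bounds

### A.1. Preliminaries

**Coupling.** Fix $w$. Draw in advance independent *tapes* $X_{k,n}\sim P_k$ for $k\le K$ and $n\le N$. Storing domain $k$ reveals its tape. The samples drawn inside Reweight are independent of the tapes. Independently, draw $k_1^*,\dots,k_N^*\sim w$ and a seed $\omega^*$ for the learner. Let

$$D^*=\big((k_n^*,X_{k_n^*,n})\big)_{n\le N},\qquad p^*=\mathcal A(D^*,\omega^*).$$

Then $p^*$ has the law of $p^w$. For a model $p$, let $W(p)$ index its $\min\{r,K\}$ largest excess losses, with ties broken by index. Put $W=W(p^*)$ and $\sigma=s_{[r+1]}(p^*)$.

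**Comparator.** At the start of a call to Reweight, define

$$\tau=\min_i\max_{k\notin S}s_k(g^i),$$

with $\tau=0$ if $S=[K]$. Let $g=g^{i^*}$ attain the minimum. In the final call, put $c(D,\omega)=\mathcal A(D,\omega)$. In the other calls, let $c(D,\omega)$ be the model $p=\mathcal A(D,\omega)$ with $p_k$ replaced by $g_k$ for $k\in W(p)$. The comparator is $c=c(D^*,\omega^*)$.

Let $\Lambda(p)=\prod_{t\le T}p_{k_t}(x_t)$. Bayes' rule gives $\prod_tp_{t,k_t}(x_t)=\int\Lambda\,d\pi$. Hence

$$\mathrm{Reg}:=\sum_{t\le T}\big[\ell(p_{t,k_t},x_t)-\ell(c_{k_t},x_t)\big]=\frac1B\log\frac{\Lambda(c)}{\int\Lambda\,d\pi}.$$

**Standard facts.** We use two.

- *Azuma–Hoeffding.* If $n$ martingale differences each have conditional range of length $l$, their average exceeds $l\sqrt{\lambda/(2n)}$ with probability at most $e^{-\lambda}$.
- *Follow the regularized leader* (Shalev-Shwartz, 2012, Theorem 2.11, with the entropy regularizer). Since $\|\hat s_\beta\|_\infty\le1$, every $q\in U$ satisfies $\sum_\beta\langle q-w_\beta,\hat s_\beta\rangle\le\eta^{-1}\log K+\eta G=2\sqrt{G\log K}$.

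### A.2. Lemma 1: Guarantee for One Call

**Lemma A.1.** *With probability at least $1-(K+2)e^{-\lambda}$,*

$$\max_{q\in U}\langle q,s(\bar p)\rangle\le\langle\bar w,s(c)\rangle+\mathrm{Reg}/T+\alpha .$$

*Proof.* Condition on the tapes, $D^*$, $\omega^*$ and the history before the call. Then $c$ is fixed, and the samples of the call are still fresh. Let $\bar s_\beta$ be the block average of $s(p_t)$. It is the mean of $\hat s_\beta$ given everything before step 3 of that block.

Apply Azuma–Hoeffding $K+2$ times. With the stated probability,

$$\frac1G\sum_\beta(\bar s_{\beta,k}-\hat s_{\beta,k})\le\sqrt{\frac\lambda{2G}}\quad\text{for all }k,\qquad \frac1G\sum_\beta\langle w_\beta,\hat s_\beta-\bar s_\beta\rangle\le\sqrt{\frac\lambda{2G}},$$

$$\frac1G\sum_\beta\langle w_\beta,\bar s_\beta-s(c)\rangle\le\frac{\mathrm{Reg}}T+\sqrt{\frac{2\lambda}T}.$$

For the last bound, the $t$-th summand of $\mathrm{Reg}$ lies in $[-1,1]$ and has conditional mean $\langle w_\beta,s(p_t)-s(c)\rangle$.

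By convexity, $s(\bar p)\le G^{-1}\sum_\beta\bar s_\beta$ in each coordinate. Chain the first bound, the regularized-leader bound, the second bound and the third bound. Since $T\ge G$ and $\lambda\ge\log K$, the errors total at most $(2+2\sqrt2)\sqrt{\lambda/G}\le\alpha$. ∎

### A.3. Lemma 2: Quality of the Synthetic Prior

**Lemma A.2.** *With probability at least $1-2e^{-\lambda}$, we have $\mathrm{Reg}\le2N\tau+\Gamma$.*

*Proof.* Condition on everything the procedure has seen by the end of the call. This fixes $S$, the stored tapes, $g$, $\tau$, $\pi$ and $\Lambda$. The procedure has not used the other tapes, the indices $k_n^*$ or $\omega^*$. These remain independent with their original laws.

**Change of measure.** Let $\rho$ be the conditional law of $D^*$. Let $\nu$ be the law of the simulated dataset given $i=i^*$. The prior selects $i^*$ with probability at least $1/(12r+1)$, and any given mask with probability $2^{-K}$. Therefore

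$$\mathbb E\Big[\frac{\nu(D^*)}{\rho(D^*)}\Lambda(c)\Big]\le\mathbb E_{D\sim\nu,\,\omega}\,\Lambda(c(D,\omega))\le2^K(12r+1)\int\Lambda\,d\pi .$$

By Markov's inequality, with probability at least $1-e^{-\lambda}$,

$$B\cdot\mathrm{Reg}\le\lambda+K\log2+\log(12r+1)+\log\frac{\rho(D^*)}{\nu(D^*)}. \tag{3}$$

Under the uniform Dirichlet prior, the count vector of $(k_1,\dots,k_N)$ is uniform over its $\binom{N+K-1}{K-1}\le(N+1)^K$ values. Under both $\rho$ and $\nu$, the order is uniform given the counts. The stored samples agree under the two laws. Thus

$$\log\frac{\rho(D^*)}{\nu(D^*)}\le K\log(N+1)+\sum_{n:\,k_n^*\notin S}Z_n,\qquad Z_n=\log\frac{P_{k_n^*}}{g_{k_n^*}}(X_{k_n^*,n}). \tag{4}$$

**Concentration.** Condition also on the indices $k_n^*$. The $Z_n$ in (4) are independent. Each satisfies $Z_n\le B$ and $\mathbb Ee^{-Z_n}\le1$, and (1) gives $\mathbb EZ_n\le B\tau$.

Let $\phi(z)=e^z-1-z$ and $\zeta=1/(B+2)$. We claim that $\phi(\zeta z)\le\zeta\phi(-z)$ for all $z\le B$.

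- For $z\le0$, use $\phi(\zeta z)\le\zeta^2z^2/2$ and $\phi(-z)\ge z^2/2$.
- For $0\le z\le B$, use $\phi(\zeta z)\le\zeta^2z^2\le\zeta z^2/(2+z)\le\zeta\phi(-z)$. The last step is the inequality $(2+z)e^{-z}\ge2-z$.

Since $\mathbb E\phi(-Z_n)\le\mathbb EZ_n$, it follows that $\mathbb Ee^{\zeta Z_n}\le1+2\zeta\,\mathbb EZ_n\le e^{2\zeta B\tau}$. By Markov's inequality, $\sum Z_n\le2NB\tau+(B+2)\lambda$ with probability at least $1-e^{-\lambda}$.

Insert this into (3) and (4), divide by $B\ge1$, and use $\log(12r+1)\le\lambda$. ∎

### A.4. Proof of Theorem 2.1

Let $\mathcal E$ be the event that both lemmas hold in every call. It fails with probability at most $(12r+1)(K+4)e^{-\lambda}=\alpha$.

**Contraction.** Let $\tau_j$ be the value of $\tau$ after round $j$. The sequence is nonincreasing, and $\tau_0\le1$. In round $j$, the comparator has excess loss at most $\sigma$ outside $W$, and at most $\tau_{j-1}$ on $W\setminus S$. The mixture $\bar w_j$ is supported outside $S$. On $\mathcal E$, the two lemmas and the choice of $T_1$ give

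$$\tau_j\le\sigma+\bar w_j(W)\,\tau_{j-1}+\tau_{j-1}/4+2\alpha .$$

Call round $j$ *heavy* if $\bar w_j(W)>1/4$, and *light* otherwise. In a light round, on $\mathcal E$,

$$\tau_j-2\sigma-4\alpha\le\tfrac12(\tau_{j-1}-2\sigma-4\alpha).$$

**Counting heavy rounds.** Condition on the tapes, $D^*$ and $\omega^*$, which fixes $W$. A heavy round stores a new element of $W$ with probability above $1/4$. Let $Y_j$ count the heavy rounds up to $j$, and let $S_j$ be the stored set after round $j$. Then $(8/7)^{Y_j}2^{-|S_j\cap W|}$ is a supermartingale starting at 1.

Since $|W|\le r$, the probability of at least $11r$ heavy rounds is at most $2^r(7/8)^{11r}\le2^{-r}$. Otherwise, either the loop ends with $S=[K]$ and $\tau=0$, or there are at least $r$ light rounds. In both cases the final value satisfies $\tau\le2\sigma+4\alpha+2^{-r}$ on $\mathcal E$. Since $\tau\le1$ always,

$$\mathbb E[\tau\mathbf 1_{\mathcal E}]\le2\,\mathbb E\sigma+4\alpha+2\cdot2^{-r}.$$

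**Final call.** Here $c=p^*$ and $\bar w\in Q$. On $\mathcal E$, the lemmas and the choice of $T_2$ give

$$V(\hat p)\le V(p^*)+\frac{\tau}{2r}+2\alpha .$$

Off $\mathcal E$, use $V(\hat p)\le1$. Taking expectations proves the inequality. The number of samples is at most

$$12r(T_1+GK+N)+T_2+GK\le112\,rN+(12r+1)\big(\Gamma/\alpha+G(K+1)\big).\qquad∎$$

### A.5. Upper Bounds in Theorem 2.2

Take $\alpha=\varepsilon/10$ and

$$r=\max\big\{\min\{h+1,\lceil4/\varepsilon\rceil\},\ \lceil\log_2(4/\varepsilon)\rceil\big\}.$$

Then $2^{-r}/r+5\alpha\le3\varepsilon/4$. If $r\ge4/\varepsilon$, then $s_{[r+1]}/r\le\varepsilon/4$, and (2) follows.

Otherwise $r\ge h+1$. If $h=K$, then $s_{[r+1]}=0$. If $h<K$, the set $A$ of the $h+1$ worst domains of a model $p$ satisfies $(h+1)\mu(A)>1/\delta$. Since $V(p)\ge\mu(A)s_{[h+1]}(p)$, we get $s_{[r+1]}(p)/r\le\delta V(p)$, which again gives (2).

Under the stated condition on $N$, the sample count is $O(rN)$.

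Finally, storing every domain at the outset makes $\tau=0$. One call with the plain prior and $T\le\Gamma/\alpha+G$ then suffices. This uses $(K+o(1))N$ samples. ∎

## B. Detailed Proof of the Lower Bound

### B.1. Preliminaries

Fix $K,Q,\delta,\varepsilon$ and let $N\to\infty$. Let $\mathbb F$ be a field whose size $u$ is the least power of two above $N^3$, and set $B=3\log u$. A sample is either $\bot$ or a triple $(i,x,y)$, where $x,y\in\mathbb F$ and the *tag* $i$ lies in a fixed finite set.

A domain *emits $(i,\varphi)$ at rate $a$* if, with probability $a$, it returns $(i,x,\varphi(x))$ with $x$ uniform. The remaining probability goes to $\bot$. The floors are the exact normalized entropies, which depend only on the rates.

We draw the instance at random, with a secret index $J$, and show that (2) fails on average. Every budget below is $O(N)$. So with probability $1-o(1)$, all observed $x$ are distinct and nonzero. We use three facts.

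**(F1)** A uniform polynomial of degree below $d$ has independent uniform values at any $d$ distinct points.

**(F2)** Mixing a learner's output with the uniform distribution at weight $|\mathcal X|/u^3=o(1)$ gives a valid model and adds $o(1)$ to its losses. We always do this. A prediction that is exact, except for a uniform guess of $y$ on a tag of rate $a$, has excess loss $a/3+o(1)$.

**(F3)** Suppose domain $k$ emits $(i,\varphi)$ at rate $a$. Condition on $J$ and the procedure's transcript. If $\varphi(x)$ is then uniform for every unobserved $x$, this tag contributes at least $a/3-o(1)$ to the conditional mean of $s_k(\hat p)$. The contributions of different tags are nonnegative and add.

To see (F3), apply the chain rule to $\mathrm{KL}(P_k\|\hat p_k)$. The tag contributes $a\,\mathbb E_x[-\log\hat p_k(\varphi(x)\mid i,x)]$. At each unobserved $x$, Jensen's inequality bounds the conditional mean of the integrand below by $\log u$.

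### B.2. The h-Index Term

Let $m=\min\{h,\lfloor1/(13\varepsilon)\rfloor\}\ge1$. We show that a budget $T\le mN/40$ is insufficient.

**Instance.** Choose a set $S$ of size $m$ with $m\mu(S)\le1/\delta$, by taking a subset of a set that defines $h$. Put $a=1/(2m)$, $b=1/8$ and $d=\lfloor N/16\rfloor$. Draw $J$ uniformly from $S$, and draw a uniform polynomial $f$ of degree below $d$.

- Every domain emits $(0,f)$ at rate $a$.
- Each $k\in S$ also emits $(1,\varphi_k)$ at rate $b$. Here $\varphi_J=f$, and the other $\varphi_k$, the *decoys*, are independent uniform functions.

**Benchmark.** The learner looks for a domain whose tag-1 examples contain more than $d$ distinct points, all lying on one polynomial of degree below $d$. It takes this domain and polynomial as $(J,f)$, and guesses $y$ uniformly on the decoys. If it finds none, it guesses every $y$ uniformly. On $w=e_J$ it succeeds with probability $1-o(1)$. Hence

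$$\mathrm{OPT}\le b\,\mu(S\setminus\{J\})/3+o(1).$$

**Any procedure.** Let $Y$ count the observed samples that have tag 0, or have tag 1 and come from $J$. Consider the null experiment in which every $y$ is fresh and uniform. Its transcript is independent of $J$, so there

$$\mathbb EY\le T(a+b/m)\le N/64 .$$

By (F1), the real and null experiments can be coupled until $Y$ reaches $d$ or some $x$ repeats. Markov's inequality gives $Y<d$ in the real experiment with probability at least $3/4-o(1)$. On this event (F3) applies to tag 0 in every domain. It always applies to the decoys.

Evaluate the criterion at a $q\in Q$ attaining $\mu(S\setminus\{J\})$. Averaging over the instance,

$$\mathbb EV(\hat p)\ge b\,\mathbb E\mu(S\setminus\{J\})/3+a/4-o(1).$$

Therefore

$$\mathbb E\big[V(\hat p)-(1+\delta)\mathrm{OPT}\big]\ge\frac a4-\frac{\delta b\mu(S)}3-o(1)\ge\frac1{12m}-o(1)>\varepsilon .$$

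### B.3. The Logarithmic Term

Let $L=\lfloor\frac12\log_2\min\{K,1/(13\varepsilon)\}\rfloor$. We show that $T\le LN/40$ is insufficient. If $L\le h$, then $L\le m$ and Section B.2 applies. So assume $L>h$. Then every set of $L$ domains has $\mu>1/L$.

**Instance.** Since $L2^L\le K$, we can form disjoint groups of $L$ domains indexed by $z\in\{0,1\}^L$. The remaining domains emit only $\bot$. Draw $J\in\{0,1\}^L$ uniformly, and let $\mathrm{dep}(z)$ be the length of the common prefix of $z$ and $J$.

For $0\le i\le L$, put $a_i=2^{-i-1}$ and draw independent uniform polynomials $f_i$ of degree below $d_i=\lfloor a_iN/2\rfloor$. A domain in group $z$ emits $(i,f_{\min\{i,\mathrm{dep}(z)\}})$ at rate $a_i$, for each $i$.

**Benchmark.** The learner treats the group of its first example as $J$, interpolates each $f_i$ from tag $i$, and outputs the resulting distributions. Training on one domain of group $J$ shows that $\mathrm{OPT}=o(1)$.

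**Any procedure.** Let $A_i$ be the union of the groups with $\mathrm{dep}\ge i$, and let $n_0=\lfloor N/8\rfloor$. Let $t_i$ be the time of the $n_0$-th draw from $A_i$, or $\infty$ if there is none. Then $t_0\le\dots\le t_L$.

The polynomial $f_j$ is evaluated only on draws from $A_j$ with tag at least $j$. These tags have total rate below $2a_j$, and $2a_jn_0\le a_jN/4$. So with probability $1-o(1)$, every $f_j$ is evaluated fewer than $d_j$ times up to time $t_j$.

Fix $i<L$. By (F1), the experiment up to time $t_i$ is within $o(1)$ in total variation of one in which all evaluations of $f_i,\dots,f_L$ are fresh uniform values. That experiment depends on $J$ only through its first $i$ bits. In it, $A_{i+1}$ is equally likely to be either half of $A_i$, independently of the transcript.

Let $Y_i$ count the draws from $A_i\setminus A_{i+1}$ up to time $t_i$, with $Y_i=0$ if $t_i=\infty$. Then

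$$\mathbb EY_i\ge\frac{n_0}2\Pr(t_i<\infty)-o(N)\ge\frac{n_0}2\Pr(t_L<\infty)-o(N).$$

The sets $A_i\setminus A_{i+1}$ are disjoint, so $\sum_{i<L}Y_i\le T$. Hence $\Pr(t_L<\infty)\le1/2+o(1)$.

When $t_L=\infty$, (F3) applies to tag $L$ throughout group $J$, except with probability $o(1)$. Thus

$$\mathbb EV(\hat p)\ge\frac12\cdot\frac{a_L}3\cdot\frac1L-o(1)\ge\frac{4^{-L}}{12}-o(1)>\varepsilon .$$

We have shown $\mathcal N(N)\ge\max\{m,L\}N/40$. Finally, $m\ge\max\{1,\min\{h,1/\varepsilon\}/26\}$ and $L\ge\frac12\log_2\min\{K,1/\varepsilon\}-3$. This proves the lower bound of Theorem 2.2. ∎

## C. Detailed Proof of the One-Pass Guarantee

Let $\vee$ denote the coordinatewise maximum, and define

$$\Psi(\mathbf n)=F(\mathbf n\vee\mathbf n^*)-F(\mathbf n)\ge0 .$$

Adding the missing samples one at a time and using monotonicity gives

$$\Psi(\mathbf n)\le\sum_k(n_k^*-n_k)_+\,s_k(\mathbf n)\le N\max_{k:\,n_k<N}s_k(\mathbf n), \tag{5}$$

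where an empty maximum is zero. Reciprocity and monotonicity give

$$\Psi(\mathbf n)-\Psi(\mathbf n+e_k)=s_k(\mathbf n)-\mathbf 1[n_k\ge n_k^*]\,s_k(\mathbf n\vee\mathbf n^*)\ge\big(s_k(\mathbf n)-s_k(\mathbf n^*)\big)_+ . \tag{6}$$

So $\Psi$ starts at most $N$ and never increases. Put $\sigma=s_{[r+1]}(\mathbf n^*)$.

**First phase.** If it ends early, then $\Psi=0$. Otherwise, each domain is chosen at most $N$ times, so at least $rN$ steps choose a domain with $s_k(\mathbf n^*)\le\sigma$. By (5) and (6), each such step lowers $\Psi$ by at least $\Psi/N-\sigma$. It therefore multiplies $(\Psi-N\sigma)_+$ by at most $1-1/N$. The phase ends with $\Psi\le N(\sigma+e^{-r})$.

**Second phase.** By (6), a step from $\mathbf n$ lowers $\Psi$ in expectation by at least

$$\langle q,s(\mathbf n)-s(\mathbf n^*)\rangle\ge V(\mathbf n)-V(\mathbf n^*).$$

Sum over the $rN$ steps. Since $\Psi\ge0$ and $V$ is nonincreasing, the final counts satisfy

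$$rN\big(\mathbb EV(\mathbf n)-V(\mathbf n^*)\big)\le N(\sigma+e^{-r}).$$

For the last claim, let $N'\in[N,2N)$ be a power of two. The stages up to $N'$ use at most $3r(2N'-1)<12rN$ samples. ∎

## D. Detailed Proof of the Necessity Results

We keep the conventions of Section B.1.

**(i) Non-adaptive sampling.** Use the instance of Section B.2 with $S=[K]$ and $m=K$, but set $\varphi_k\equiv0$ for $k\ne J$. The learner predicts zero there, so $\mathrm{OPT}=o(1)$.

The floors do not depend on $J$, so neither do the sample counts. For $T\le KN/40$, this gives $\mathbb EY\le T(a+b/K)\le N/64$ directly. By Markov's inequality and (F3),

$$\mathbb EV(\hat p)\ge a/4-o(1)=\frac1{8K}-o(1)>\varepsilon .$$

**(ii) Unknown floors.** Again take $S=[K]$. Now let each domain $k\ne J$ attach a fresh uniform $y$ to each tag-1 sample. Uniform guessing is exact on these samples, so $\mathrm{OPT}=o(1)$. The floors would reveal $J$, but the procedure does not see them. The coupling of Section B.2 applies unchanged and gives the same bound as in (i).

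**(iii) Outputting a mixture.** Let $K\ge16000$. Modify Section B.2 by taking

$$|S|=m=\lfloor K/200\rfloor,\qquad a=1/100,\qquad b=1/2,\qquad d=\lfloor N/10\rfloor .$$

Set $\varphi_J(x)=f(x)+x^d\tilde f(x)$, where $\tilde f$ is an independent uniform polynomial of degree below $d$. The learner uses the degree bound $2d$ in its test and reads $f$ from the low-order coefficients. Then

$$\mathrm{OPT}\le\frac{bm}{3K}+o(1)\le\frac1{1200}+o(1).$$

Even given $f$, the values of $\varphi_J$ at $d$ distinct nonzero points are independent and uniform. Couple the search with the null experiment in which only the tag-1 values are replaced by fresh uniform ones. The null transcript is independent of $J$.

For $T\le mN/40$, the null experiment draws at most $N/80$ tag-1 samples from $J$ in expectation. So the coupling fails with probability at most $1/8+o(1)$. In the null experiment, $\Pr(\hat w_J>1/10)\le10/m\le1/8$. Thus $\hat w_J\le1/10$ in the real experiment with probability at least $3/4-o(1)$.

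A fresh training set from such a mixture contains fewer than $2d$ tag-1 examples from $J$, with probability $1-o(1)$. Its decoy examples fall at new points and pass the learner's test with probability $o(1)$. The learner therefore guesses uniformly and incurs loss at least $a/3-o(1)$. Hence

$$\mathbb EV(p^{\hat w})\ge\frac1{400}-o(1)>2\,\mathbb E\,\mathrm{OPT}+\varepsilon .$$

**(iv) Polynomial time.** Now let $u=2^N$, $\mathcal X=\mathbb F^2$ and $B=3\log u$. One-way functions yield a pseudorandom function family $R_\kappa:[K]\times\mathbb F\to\mathbb F$ with keys $\kappa\in\mathbb F$ (Goldreich et al., 1986; Håstad et al., 1999). That is, for a uniform key, no polynomial-time oracle algorithm distinguishes $R_\kappa$ from a uniform function with non-negligible advantage.

Draw $J\in[K]$ uniformly and a uniform polynomial $f$ of degree below $d=\lfloor N/2\rfloor$. Put $\kappa=f(0)$. With $x$ uniform, domain $J$ returns $(x,f(x))$ and each other domain $k$ returns $(x,R_\kappa(k,x))$. All floors equal $1/3$. Trained on domain $J$, a polynomial-time learner interpolates $f$, recovers $\kappa$ and predicts every domain. So $\mathrm{OPT}=o(1)$.

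Given a polynomial-time procedure with $T\le KN/40$, define an oracle algorithm as follows.

1. Choose $J$ uniformly. Answer draws from $J$ with uniform pairs, and answer the other draws using the oracle.
2. If the procedure requests a $d$-th sample from $J$, abort with score zero.
3. Otherwise, generate a fresh sample $z_k$ from each $k\ne J$ using the oracle, and compute the score $K^{-1}\sum_{k\ne J}\big(\min\{1,\ell(\hat p_k,z_k)\}-\tfrac13\big)$.

Suppose the oracle is $R_\kappa$. Any $d-1$ values of $f$ at distinct nonzero points are uniform and independent of $\kappa$. So until it aborts, the simulation is exact up to $o(1)$ in total variation. Excess losses are nonnegative, so the expected score is at most $\mathbb EV(\hat p)+o(1)$.

Suppose instead that the oracle is a uniform function. Up to $o(1)$ in total variation, all answers are independent uniform pairs. The abort probability is then at most $T/(Kd)+o(1)\le1/20+o(1)$. A next-bit circuit always defines a probability distribution, so $\hat p_k(z_k)\le N/u^2$ with probability $1-o(1)$. This gives $\ell(\hat p_k,z_k)\ge2/3-o(1)$. The expected score is at least

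$$\frac{19}{20}\cdot\frac{K-1}K\cdot\frac13-o(1)\ge\frac{19}{120}-o(1).$$

The score is bounded and can be computed to precision $o(1)$ in polynomial time. Pseudorandomness forces its two expectations to differ by $o(1)$. Hence $\mathbb EV(\hat p)\ge1/7$ for large $N$, which violates (2). ∎
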